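\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\tm}{\widetilde{m}}

\title{Uniform Consistency of Transformed Kernel Estimators of the Mean Residual Life Function beyond the Largest Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the two transformed kernel estimators of Fauzi and Maesono can recover a mean residual life function on the whole half-line, including ages that no observation has reached. The first cannot learn a positive limit of this function. The second can. With the logarithmic transformation and a kernel whose tails decay like $e^{-\kappa|x|}$, it is uniformly consistent if and only if the function has a finite limit and, when this limit is positive, $\liminf h\log n\ge\kappa$. Below this threshold the uniform error converges in distribution to a functional of a Poisson process. Just above it, the estimator attains the minimax uniform risk, with the exact constant, simultaneously over a scale of classes. If the transformation may be chosen freely, the barrier for decreasing bandwidths is the divergence of $\sum h_n/n$.
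\end{abstract}

\section{Introduction}\label{intro}
The mean residual life (MRL) function gives the time that a survivor of a given age can still expect to live. In reliability and insurance it is often wanted at high ages or retention levels, where there are few data or none. It is therefore useful to know whether an estimated curve can be accurate at all ages at once.

Let $X,X_1,\dots,X_n$ be independent positive random variables with a common absolutely continuous distribution, finite mean, and $S(t)=\Pr(X>t)>0$ for all $t$. Write $X_{(n)}$ for the sample maximum and $S_n$ for the empirical survival function. With $\bS(t)=\int_t^\infty S$ and $\bS_n(t)=\int_t^\infty S_n$, the MRL function and its empirical version are
\begin{equation}
m(t)=\frac{\bS(t)}{S(t)}\qquad\text{and}\qquad m_n(t)=\frac{\bS_n(t)}{S_n(t)}\quad(t<X_{(n)}).
\end{equation}
We put $c=\lim_{t\to\infty}m(t)$ when the limit exists. The case $0<c<\infty$ includes the exponential, gamma and inverse Gaussian distributions.

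Yang~\cite{yan78} proved that $m_n$ is strongly uniformly consistent on compact intervals. Hall and Wellner~\cite{HW17} treated expanding intervals in weighted metrics. Cs\"{o}rg\H{o} and Zitikis~\cite{CZ96} obtained weighted results on the whole half-line and showed that the weights cannot in general be dropped. Smooth estimators were studied by Chaubey and Sen~\cite{CS99} and by Abdous and Berred~\cite{AB05}, and Moriyama~\cite{mor24} recently compared kernel and extreme value estimators at a single age that grows with $n$.

Fauzi and Maesono~\cite{FM20} removed the boundary bias of the kernel method by means of a bijection $g:\mathbb{R}\to(0,\infty)$. Let $K$ be a kernel and $h$ a bandwidth, and put
\[
\varphi=g^{-1},\qquad V(x)=\int_x^\infty K,\qquad \mathbb{V}(x)=\int_x^\infty V,\qquad G_t(s)=V\left(\frac{\varphi(t)-\varphi(s)}{h}\right).
\]
After a change of variable, their two estimators read
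\begin{equation}\label{eq:def}
\tm_1(t)=\frac{\sum_{i}\int_t^\infty G_s(X_i)\dd s}{\sum_{i}G_t(X_i)}
\qquad\text{and}\qquad
\tm_2(t)=\frac{\sum_{i}\int_0^{X_i}G_t(s)\dd s}{\sum_{i}G_t(X_i)}.
\end{equation}
The first is the MRL function of a smoothed distribution. The second gives up this property in order to equal the sample mean $\bar X$ at the origin. At a fixed age the two have the same asymptotic variance and biases of the same order.

In this article we ask whether either curve extrapolates correctly. The error is
\[
\|\tm_i-m\|=\sup_t|\tm_i(t)-m(t)|,
\]
with no weight, over all $t>0$ at which the denominator in \eqref{eq:def} is positive. We call an estimator \emph{uniformly consistent} if its error tends to $0$ in probability, and \emph{strongly} so if this happens almost surely. Theorem~3.3 of \cite{FM20} asserts strong uniform consistency of both estimators, with no condition on the bandwidth beyond $h\to0$ and $nh\to\infty$. Its proof divides two uniformly convergent sequences, which is not legitimate because $S(t)\to0$, and we will see that the assertion fails for exponential data. Our main purpose is to show that it nevertheless holds for $\tm_2$ in a sharply delimited regime, and that $\tm_2$ is exactly minimax at the edge of this regime.

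The reason is that, with $g=\exp$ and the logistic kernel, $\tm_2(\infty)$ is a normalized ratio of consecutive sample moments of order about $1/h$. Such quantities have a history. Abate \textit{et al.}~\cite{ACLW95} computed tail decay rates from ratios of population moments, and Kevei \textit{et al.}~\cite{KOV22} estimated a tail index from growing powers of extreme observations. The phase transitions of power sums whose order grows with $n$ are known from Schlather~\cite{sch01}, Ben Arous \textit{et al.}~\cite{BBM05}, Jan{\ss}en~\cite{jan10} and Angeletti \textit{et al.}~\cite{ABA11}. Those works explain why $\log n$ is the critical order at the single point $t=\infty$. To our knowledge, the connection with $\tm_2$, the results uniform in $t$, the integral test and the minimax constant are new. We do not claim novelty for the mere existence of a uniformly consistent estimator. One is obtained by freezing $m_n$ at an intermediate order statistic, where it equals the estimator of Hill~\cite{hil75} for the data $e^{X_i}$. The estimators \eqref{eq:def} contain no such cut-off.

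We use the following conditions.
\begin{enumerate}
\item[\textbf{C1}.] $K$ is a continuous symmetric probability density.
\item[\textbf{C2}.] The bandwidth $h=h_n>0$ is nonrandom and tends to $0$.
\item[\textbf{C3}.] $g:\mathbb{R}\to(0,\infty)$ is a continuously differentiable bijection with $g'>0$.
\item[\textbf{C4}.] $K>0$, and for some $\kappa>0$ the function $e^{\kappa x}K(x)$ has a finite positive limit as $x\to\infty$.
\item[\textbf{C5}.] $g$ is convex.
\end{enumerate}
The logistic and Laplace kernels satisfy C4 with $\kappa=1$, and $g=\exp$ satisfies C5. We need no joint integrability condition on $g$ and $K$. Section~\ref{sec:beyond} describes the estimators beyond the data, Section~\ref{sec:main} contains the main results, and Section~\ref{sec:num} gives an illustration. All proofs are in the appendices.

\section{The estimators beyond the largest observation}\label{sec:beyond}
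We begin with $\tm_1$. The far tail of a smoothed distribution is dictated by the smoother, and this prevents the estimator from learning $c$.

\begin{theorem}\label{thm:first}
Fix $K$, $(h_n)$ and $g$ satisfying C1--C3. All distributions with $0<c<\infty$ for which $\tm_1$ is uniformly consistent have the same value of $c$. If $g=\exp$, there is no such distribution.
\end{theorem}

The second estimator smooths the age instead of the data. Indeed, $G_t$ is the distribution function of the random age $g(\varphi(t)+hZ)$, where $Z$ has density $K$. Since $\int_0^xG_t(s)\dd s=\int(x-s)_+\dd G_t(s)$,
\begin{equation}\label{eq:average}
\tm_2(t)=\frac{\int\bS_n\dd G_t}{\int S_n\dd G_t}=\int m_n\dd\pi_t,
\qquad\text{where}\qquad
\dd\pi_t=\frac{S_n\dd G_t}{\int S_n\dd G_t}.
\end{equation}
Thus $\tm_2(t)$ is an average of $m_n$ over $(0,X_{(n)})$, however large $t$ is. The tail of the kernel decides where this average settles. Let $t^*\in[X_{(n)},\infty]$ be the right endpoint of the interval on which $\tm_2$ is defined.

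\begin{theorem}\label{thm:terminal}
Assume C1 and C3, and fix the sample and the bandwidth.
\begin{enumerate}
\item[(i)] If $K$ has bounded support, or if $V(z+y)/V(z)\to0$ as $z\to\infty$ for every $y>0$, then $\tm_2(t)\to0$ as $t\uparrow t^*$.
\item[(ii)] If $V(z+y)/V(z)\to e^{-\kappa y}$ for every $y>0$, where $0\le\kappa<\infty$, then
\begin{equation}\label{eq:terminal}
\tm_2(\infty):=\lim_{t\to\infty}\tm_2(t)=\frac{\sum_i\int_0^{X_i}e^{\kappa\varphi(s)/h}\dd s}{\sum_ie^{\kappa\varphi(X_i)/h}}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The Epanechnikov and Gaussian kernels fall under (i). With these kernels and $g=\exp$, which are the choices in the simulations of \cite{FM20}, neither estimator is uniformly consistent for any exponential or gamma distribution. A Student kernel falls under (ii) with $\kappa=0$, and then $\tm_2$ returns to $\bar X$. Under C4 and with $g=\exp$,
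\[
\tm_2(\infty)=\frac{\sum_iX_i^{p+1}}{(p+1)\sum_iX_i^{p}},\qquad p=\frac{\kappa}{h}.
\]
\end{remark}

\section{Estimation of the mean residual life function on the whole half-line}\label{sec:main}
Choose $q_n$ with $nS(q_n)=1$, and define
\begin{equation}
\sigma_n(s)=\frac{h_n\,g'(g^{-1}(s))}{\kappa}=\frac{h_n}{\kappa\varphi'(s)}.
\end{equation}
This is the decay length of the kernel at age $s$, in the original unit of time. The next theorem says that, near the largest observations, it must be at least the decay length $c$ of the distribution.

\begin{theorem}\label{thm:criterion}
Under C1--C5, $\tm_2$ is uniformly consistent if and only if $c$ exists, is finite, and
\begin{equation}\label{eq:criterion}
\liminf_{n\to\infty}\sigma_n(q_n-L)\ge c\qquad\text{for every }L>0.
\end{equation}
It is strongly uniformly consistent if $0<c<\liminf\sigma_n((1-\varepsilon)q_n)$ for some $\varepsilon\in(0,1)$.
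\end{theorem}

Condition \eqref{eq:criterion} is automatic when $c=0$. For $c>0$ and the logarithmic transformation it does not depend on the distribution, and we can describe both sides of the threshold. Let $\{\xi_j\}$ be a Poisson process on $\mathbb{R}$ with intensity $e^{-y}\dd y$, and for $0<b<\kappa$ put
\[
Q_b(x)=\frac{b\sum_j\mathbb{V}((x-\xi_j)/b)}{\sum_jV((x-\xi_j)/b)}.
\]

\begin{theorem}\label{thm:log}
Assume C1, C2 and C4, let $g=\exp$, and let $0<c<\infty$.
\begin{enumerate}
\item[(i)] $\tm_2$ is uniformly consistent if and only if $\liminf h_n\log n\ge\kappa$. If the inequality is strict, it is strongly uniformly consistent.
\item[(ii)] If $h_n=\kappa/\log n$ and $X$ is exponential, then $\limsup\|\tm_2-m\|=\infty$ almost surely, although $\|\tm_2-m\|\to_p0$.
\item[(iii)] If $h_n\log n\to b\in(0,\kappa)$, then
\begin{equation}
\|\tm_2-m\|\to_D c\,\sup_{x\in\mathbb{R}}|Q_b(x)-1|.
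\end{equation}
The limit is almost surely finite and at least $c(1-b/\kappa)$.
\end{enumerate}
\end{theorem}

One might hope to bring the threshold down to a power of $n$ by another choice of $g$ or $K$. The following test determines how much can be gained. Its first part assumes nothing about the tail of $K$ or the shape of $g$.

\begin{theorem}\label{thm:test}
Let $\bar h_n>0$ be nonincreasing and tend to $0$.
\begin{enumerate}
\item[(i)] Suppose $\sum\bar h_n/n<\infty$ and $h_n\le\bar h_n$. For any $K$ and $g$ satisfying C1 and C3, and any distribution with $0<c<\infty$ and $c\neq E(X)$, $\tm_2$ is not uniformly consistent. The restriction $c\neq E(X)$ can be dropped if $V(z)=O(e^{-\gamma z})$ for some $\gamma>0$.
\item[(ii)] Suppose $\sum\bar h_n/n=\infty$ and $h_n=\bar h_n$. There is one $g$ satisfying C3 and C5 for which $\tm_2$ is strongly uniformly consistent, for every kernel satisfying C1 and C4 and every distribution with $0<c<\infty$.
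\end{enumerate}
\end{theorem}

\begin{remark}
A pointwise bias of order $h^2$ is $O(n^{-1/2})$ only when $h=O(n^{-1/4})$, and all such bandwidths fall under (i). The proof of (i) uses the bandwidth only through $h_n\le\bar h_n$, so it also covers data-driven bandwidths that obey this bound with probability tending to one.
\end{remark}

Finally we show that the large bandwidth costs nothing in the uniform risk. Given $0<\beta<2$, $A,B>0$ and $0<c_1<c_2$, let $\mathcal{F}$ be the class of distributions whose MRL function is twice continuously differentiable on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:class}
c_1\le m(t)\le c_2,\qquad|m'(t)|\le A\beta t^{-\beta-1},\qquad|tm'(t)|+|t^2m''(t)|\le B.
\end{equation}

\begin{theorem}\label{thm:minimax}
Assume C1, C2 and C4, let $g=\exp$, and suppose $h_n\log n\ge\kappa(1+1/\log\log n)$ for large $n$. Then
\begin{equation}\label{eq:risk}
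\sup_{\mathcal{F}}E\|\tm_2-m\|\sim A\left(\frac{h_n}{\kappa c_1}\right)^{\beta}.
\end{equation}
Moreover, with the infimum taken over all estimators defined on $(0,\infty)$,
\begin{equation}\label{eq:minimax}
\inf_{\widehat m}\sup_{\mathcal{F}}E\|\widehat m-m\|\sim\frac{A}{(c_1\log n)^{\beta}}.
\end{equation}
\end{theorem}

\begin{remark}
The bandwidth $h_n=\kappa(1+1/\log\log n)/\log n$ involves none of $\beta,A,B,c_1,c_2$, and it makes $\tm_2$ asymptotically exactly minimax over every class \eqref{eq:class}. Multiplying it by a constant $\theta>1$ multiplies the maximum risk asymptotically by $\theta^\beta$. Multiplying it by any constant $\theta<1$ destroys uniform consistency.
\end{remark}

\section{Numerical illustration}\label{sec:num}
Take standard exponential data, the logistic kernel and $g=\exp$. Since $\tm_2(\infty)\le X_{(n)}/(1+1/h)$,
\begin{equation}\label{eq:finite}
E\|\tm_2-m\|\ge1-\frac{h}{1+h}\sum_{j=1}^n\frac1j .
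\end{equation}
Table~\ref{tab} evaluates this bound at $h=n^{-1/3}$, the customary order for smoothing a distribution function. No simulation is involved. The customary and the critical bandwidths almost coincide at $n=100$, so the threshold asks for no unusual amount of smoothing in small samples. The difference matters in large ones.

\begin{table}[ht]
\centering
\caption{The critical bandwidth, and the error forced by $h=n^{-1/3}$}\label{tab}
\begin{tabular}{cccc}
\toprule
$n$&$1/\log n$&$n^{-1/3}$&Lower bound \eqref{eq:finite}\\
\midrule
$10^2$&$0.217$&$0.215$&$0.08$\\
$10^3$&$0.145$&$0.100$&$0.31$\\
$10^4$&$0.109$&$0.046$&$0.56$\\
$10^6$&$0.072$&$0.010$&$0.85$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The two transformed kernel estimators behave alike at a fixed age but not on the whole half-line. The construction that makes the second exact at the origin also lets it estimate the MRL function at infinity, provided that the kernel has exponential tails and the bandwidth passes an explicit threshold. For the logarithmic transformation, the minimax bandwidth lies asymptotically on that threshold. Our criterion is necessary and sufficient for convergence in probability. An exact criterion for almost sure convergence, and the case of censored data, remain open.

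\appendix

\section{Some lemmas used in the proofs}
Throughout, $M=\sup m$, and $C$ denotes a constant that may change from line to line. Under C4, $C_K$ is the ratio of the supremum to the infimum of $e^{\kappa|x|}K(x)$. The density of $G_t$ is
\[
k_t(s)=\frac{\varphi'(s)}{h}K\left(\frac{\varphi(t)-\varphi(s)}{h}\right),
\]
and $\bar\pi_t$ is defined as $\pi_t$ in \eqref{eq:average}, with $S$ in place of $S_n$. Note that $G_t(t)=1/2$ and $0\le\tm_2\le X_{(n)}$. Integrating $(\log\bS)'=-1/m$ gives the usual inversion formula
\begin{equation}\label{eq:inv}
S(t)=\frac{m(0)}{m(t)}\exp\left(-\int_0^t\frac{\dd s}{m(s)}\right).
\end{equation}
The first two lemmas are standard in nature.

\begin{lemma}\label{lem:tail}
Let $0<c<\infty$. As $t\to\infty$, $-\log S(t)\sim t/c$, and $S(t+x)/S(t)\to e^{-x/c}$ locally uniformly in $x$. Also $q_n\sim c\log n$, $\Pr(X_{(n)}\le q_n+x)\to\exp(-e^{-x/c})$, and $\limsup X_{(n)}/q_n\le1$ almost surely.
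\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:inv}, and they imply the next two. The last follows from the Borel--Cantelli lemma, since $\sum_nS((1+\delta)c\log n)<\infty$ for all $\delta>0$.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $M<\infty$ and
\[
\Delta_n(u)=\sup_{0\le s\le u}\frac{|S_n(s)-S(s)|+|\bS_n(s)-\bS(s)|}{S(s)}.
\]
If $nS(u)\ge1$ and $r\ge2$ is an integer, then $E[\Delta_n(u)^r]\le C\{nS(u)\}^{-r/2}$, where $C$ depends only on $r$ and $M$.
\end{lemma}
\begin{proof}
Let $D=\sup_{s\le u}|S_n(s)/S(s)-1|$. For $s\le u$ we have $|\bS_n(s)-\bS(s)|\le D\bS(s)+|\bS_n(u)-\bS(u)|$, so
\[
\Delta_n(u)\le(1+M)D+|\bS_n(u)-\bS(u)|/S(u).
\]
The process $S_n(s)/S(s)$ is a martingale in $s$, so Doob's inequality gives $E(D^r)\le CE|S_n(u)/S(u)-1|^r$. Iterating $\int_s^\infty S\le MS(s)$ gives $E(X-u)_+^j\le j!M^jS(u)$ for $j\geq1$. By Rosenthal's inequality, the $r$th absolute central moments of both $nS_n(u)$ and $n\bS_n(u)$ are at most $C[\{nS(u)\}^{r/2}+nS(u)]$. Divide by $\{nS(u)\}^r$.
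\end{proof}

\begin{lemma}\label{lem:weights}
Assume C1 and C3--C5. If $0<v<u$, $0<\sigma\le\sigma_n(v)$ and $S_n(v)>0$, then
\[
\sup_{t>0}\pi_t(u,\infty)\le C_K\frac{\int_u^\infty S_n(s)e^{s/\sigma}\dd s}{\int_v^uS_n(s)e^{s/\sigma}\dd s}.
\]
The same holds with $\bar\pi_t$ and $S$ in place of $\pi_t$ and $S_n$.
\end{lemma}
\begin{proof}
By C4, $K(z')\le C_Ke^{\kappa|z-z'|}K(z)$ for all $z,z'$. By C5, $\varphi'$ is nonincreasing. Hence for $v\le s\le s'$ we have $\kappa\{\varphi(s')-\varphi(s)\}/h\le(s'-s)/\sigma$ and
\[
k_t(s')e^{-s'/\sigma}\le C_Kk_t(s)e^{-s/\sigma}.
\]
Apply this with $s\le u<s'$ to the bound $\pi_t(u,\infty)\le\int_u^\infty S_nk_t\big/\int_v^uS_nk_t$. The argument for $S$ is identical.
\end{proof}

\begin{lemma}\label{lem:reduce}
Assume C1--C4 and $0\le c<\infty$. On the event $\{\Delta_n(u)\le1/2\}$, for all $t>0$,
\begin{equation}\label{eq:reduce}
\left|\tm_2(t)-\int m\dd\pi_t\right|\le2(1+M)\Delta_n(u)+\Big\{(X_{(n)}-u)_++\sup_{s\ge u}m(s)\Big\}\pi_t(u,\infty).
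\end{equation}
Furthermore, $\sup_{t>0}|\int m\dd\pi_t-m(t)|\to0$ almost surely.
\end{lemma}
\begin{proof}
On $(0,u]$ we have $S_n\ge S/2$ and $m_n-m=\{\bS_n-\bS-m(S_n-S)\}/S_n$, so $|m_n-m|\le2(1+M)\Delta_n(u)$. On $(u,X_{(n)})$ we have $0\le m_n\le X_{(n)}-u$. Now \eqref{eq:reduce} follows from \eqref{eq:average}.

The functions $S\circ g$ and $\bS\circ g$ are bounded, monotone and continuous, hence uniformly continuous. Together with the Glivenko--Cantelli theorem, this shows that $\int S_n\dd G_t\to S(t)$ and $\int mS_n\dd G_t\to\bS(t)$ uniformly in $t$, almost surely. For fixed $a>0$, the second claim therefore holds on $t\le a+1$. For $t\ge a+1$,
\[
\pi_t(0,a]\le\frac{G_t(a)}{S_n(a+1)G_t(a+1)}\le\frac{C_Ke^{-\kappa\{\varphi(a+1)-\varphi(a)\}/h}}{S_n(a+1)}\to0
\]
almost surely, and $|\int m\dd\pi_t-m(t)|\le M\pi_t(0,a]+2\sup_{s\ge a}|m(s)-c|$. Let $a\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:first}}
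Put $\widetilde S(t)=n^{-1}\sum_iG_t(X_i)$ and $\widetilde\bS(t)=\int_t^\infty\widetilde S$, so that $\tm_1=\widetilde\bS/\widetilde S$. If $K$ has bounded support, then $t^*<\infty$ and $\tm_1(t)\le t^*-t$. The error is then at least $m(t^*)$, which tends to $c>0$ almost surely. We may therefore assume $V>0$.

Suppose that $\tm_1$ is uniformly consistent for two distributions with limits $c<c^\circ$, and choose $c<d<d^\circ<c^\circ$. From the first distribution we obtain a sample, with bandwidth $h$, for which $\tm_1(t)\le d$ for all large $t$. From the second we obtain a sample, so large that its bandwidth satisfies $h^\circ<h$, for which $d^\circ\le\tm_1^\circ(t)<\infty$ for all large $t$. Since $(\log\widetilde\bS)'=-1/\tm_1$, for large $t$ we have
\[
\widetilde\bS(t)\le Ce^{-t/d}\qquad\text{and}\qquad\widetilde\bS^\circ(t)\ge C^{-1}e^{-t/d^\circ}.
\]
On the other hand, $h^\circ<h$ implies that, for large $t$, $\{\varphi(t)-\varphi(x^\circ)\}/h^\circ\ge\{\varphi(t)-\varphi(x)\}/h$ for all points $x$ and $x^\circ$ of the respective samples. Thus $\widetilde S^\circ\le\widetilde S$ eventually, and so $\widetilde\bS^\circ\le\widetilde\bS$ eventually. This contradicts $d<d^\circ$.

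If $g=\exp$, the estimator is scale equivariant. Consistency for $X$ would then imply consistency for $2X$, whose limit is $2c\neq c$.

\section{Proof of Theorem~\ref{thm:terminal}}
Divide the numerator and the denominator of $\tm_2$ in \eqref{eq:def} by $G_t(X_{(n)})$. For $s<X_{(n)}$ the ratio $G_t(s)/G_t(X_{(n)})$ lies in $[0,1]$. As $t\uparrow t^*$ it tends to $0$ in case (i), being eventually $0$ when the support is bounded. In case (ii) it tends to $\exp[\kappa\{\varphi(s)-\varphi(X_{(n)})\}/h]$. Both claims follow by bounded convergence.

\section{Proof of Theorem~\ref{thm:criterion}}
We first prove necessity. By Theorem~\ref{thm:terminal}, every realization of $\tm_2$ has a finite limit at infinity. Uniform consistency makes $m$ a uniform limit of such functions, so $c$ exists and is finite. Let $c>0$, as otherwise \eqref{eq:criterion} is trivial. The function $w=e^{\kappa\varphi/h}$ satisfies $w=\sigma_nw'$, and $\sigma_n$ is nondecreasing. Hence $\int_0^xw\le\sigma_n(x)w(x)$, and \eqref{eq:terminal} gives
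\[
\tm_2(\infty)\le\sigma_n(X_{(n)}).
\]
On $\{X_{(n)}\le q_n-L\}$ the error is therefore at least $c-\sigma_n(q_n-L)$. The probability of this event has a positive limit by Lemma~\ref{lem:tail}, which proves \eqref{eq:criterion}.

For sufficiency, by Lemma~\ref{lem:reduce} we only need to control the right side of \eqref{eq:reduce}. If $c=0$, fix $R\geq1$ and choose $u$ with $nS(u)=R$. Then $\sup_{s\ge u}m(s)\to0$, $E(X_{(n)}-u)_+\le n\bS(u)=Rm(u)\to0$, and $E[\Delta_n(u)^2]\le C/R$. Letting $R\to\infty$ finishes this case.

If $c>0$, fix $0<\eta\le1/2$ and $0<R<L$. Put $u=q_n-R$, $v=q_n-L$ and $\sigma=\min\{c,\sigma_n(v)\}$, so that $\sigma\to c$ by \eqref{eq:criterion}. By Lemmas~\ref{lem:tail} and~\ref{lem:delta}, the event
\begin{equation}\label{eq:event}
\mathcal{E}_n=\{\Delta_n(q_n-R)\le\eta,\ X_{(n)}\le q_n+R\}
\quad\text{satisfies}\quad
\limsup_n\Pr(\mathcal{E}_n^c)\le C\eta^{-2}e^{-R/c}.
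\end{equation}
On $\mathcal{E}_n$, Lemma~\ref{lem:weights} gives
\[
\sup_t\pi_t(u,\infty)\le C_K\frac{\frac32nS(q_n-R)\cdot2Re^{R/\sigma}}{\frac12\int_{-L}^{-R}nS(q_n+x)e^{x/\sigma}\dd x}\longrightarrow\frac{6C_KRe^{2R/c}}{L-R},
\]
and the factor in braces in \eqref{eq:reduce} is at most $2R+M$. Choosing first $\eta$ small, then $R$ large, and then $L$ large proves convergence in probability.

For the almost sure statement, put $v=(1-\varepsilon)q_n$ and fix $\sigma$ with $c<\sigma<\liminf\sigma_n(v)$. Let $\theta=c/\sigma$, $\delta=\varepsilon(1-\theta)/3$ and $u=(1-\delta)q_n$. Then $nS(u)=n^{\delta+o(1)}$, so Lemma~\ref{lem:delta} with $r>2/\delta$ and the Borel--Cantelli lemma give $\Delta_n(u)\to0$ almost surely. Also $X_{(n)}\le(1+\delta)q_n$ eventually. Thus, almost surely for large $n$,
\[
\sup_t\pi_t(u,\infty)\le3C_K\frac{S(u)\,\sigma e^{(1+\delta)q_n/\sigma}}{S(v+1)e^{v/\sigma}}=n^{-\varepsilon(1-\theta)+\delta(1+\theta)+o(1)}\le n^{-\delta+o(1)}.
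\]
The factor in braces is $O(\log n)$, and the proof is complete.

\section{Proof of Theorem~\ref{thm:log}}
Part (i) follows from Theorem~\ref{thm:criterion}, because $\sigma_n(s)=hs/\kappa$ and $q_n\sim c\log n$. By scale equivariance we take $c=1$ in the other parts.

For (ii), let $p=\log n$ and $t_n=p+\frac34\log p$, and define
\[
U_n=\{X_n>p+\log p\},\qquad U_n'=\Big\{\sum_{i<n}G_{t_n}(X_i)\le1\Big\}.
\]
By C4, $G_t(s)\le C(s/t)^p$ for all $s,t>0$. Markov's inequality and Stirling's formula give
\[
1-\Pr(U_n')\le Cn\Gamma(p+1)t_n^{-p}=O(p^{-1/4}).
\]
The events $U_n$ are independent with probabilities $1/(n\log n)$, so infinitely many occur almost surely. Moreover, $U_n'$ is independent of $(U_j)_{j\ge n}$. Splitting according to the last $U_n$ that occurs in $N\le n\le N'$ (the Feller--Chung argument), we get
\[
\Pr\Big(\bigcup_{n=N}^{N'}(U_n\cap U_n')\Big)\ge\inf_{n\ge N}\Pr(U_n')\cdot\Pr\Big(\bigcup_{n=N}^{N'}U_n\Big).
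\]
Letting $N'\to\infty$ and then $N\to\infty$ shows that $U_n\cap U_n'$ occurs infinitely often almost surely. On this event the denominator of $\tm_2(t_n)$ in \eqref{eq:def} is at most $2$ and the numerator is at least $(X_n-t_n)/2$. Hence $\tm_2(t_n)\ge\frac1{16}\log\log n$.

For (iii), put $N_n(y)=nS_n(q_n+y)$ and $N(y)=\#\{j:\xi_j>y\}$, and let $\overline N_n(y)$ and $\overline N(y)$ be their integrals over $(y,\infty)$. Parametrize the age as $t_n(x)=q_ne^{hx/b}$. By \eqref{eq:average},
\begin{equation}\label{eq:local}
\tm_2(t_n(x))=\frac{\int\overline N_n(y)w_{n,x}(y)\dd y}{\int N_n(y)w_{n,x}(y)\dd y},\qquad
w_{n,x}(y)=\frac{K\big(x/b-h^{-1}\log(1+y/q_n)\big)}{(1+y/q_n)K(x/b)},
\end{equation}
with $w_{n,x}(y)=0$ for $y\le-q_n$. We have $hq_n\to b$, and $\log K$ is uniformly continuous by C4. Therefore $w_{n,x}(y)\to w_x(y):=K((x-y)/b)/K(x/b)$, uniformly for $x\in\mathbb{R}$ and $y$ in compact sets. Here
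\begin{equation}\label{eq:wbound}
C_K^{-1}e^{-\kappa|y|/b}\le w_x(y)\le C_Ke^{\kappa|y|/b}.
\end{equation}

Fix $L>0$ and $1<\alpha'<\alpha<\kappa/b$. For $x\ge-L$, $-q_n<y\le0$ and large $n$, C4 and \eqref{eq:inv} give
\[
w_{n,x}(y)\le C_L(1+y/q_n)^{\kappa/h-1}\le C_Le^{\alpha y},\qquad E[N_n(y)+\overline N_n(y)]\le Ce^{-\alpha'y}.
\]
The same exponential bounds hold for $w_x$, $N$ and $\overline N$. So the contribution of $y<-H$ to either integral in \eqref{eq:local}, or to its analogue with $N$ and $w_x$, has a supremum over $x\ge-L$ whose expectation is $O(e^{-(\alpha-\alpha')H})$, uniformly in $n$.

By Lemma~\ref{lem:tail}, $nS(q_n+y)\to e^{-y}$, so the point process $\{X_i-q_n\}$ converges in distribution to $\{\xi_j\}$ on $(-\infty,\infty]$ \cite[Proposition~3.21]{res87}. In a Skorokhod representation the finitely many points above $-H$ converge almost surely, and then the integrals over $y\ge-H$ converge uniformly in $x$. Letting $H\to\infty$, both integrals in \eqref{eq:local} converge in probability, uniformly in $x\ge-L$. On this range the limiting numerator is bounded, and the limiting denominator is bounded away from $0$ by \eqref{eq:wbound}. Integrating term by term shows that their ratio is $Q_b(x)$. Since $m(t)\to1$,
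\begin{equation}\label{eq:right}
\sup_{t\ge t_n(-L)}|\tm_2(t)-m(t)|\to_D\sup_{x\ge-L}|Q_b(x)-1|<\infty .
\end{equation}

Now let $t\le t_n(-L)=q_n-L+o(1)$, and put $u=q_n-R$ with $R<L$. Since $\int S_n\dd G_t\ge S_n(t)/2$, on the event \eqref{eq:event} we have
\[
\pi_t(u,\infty)\le2S_n(u)/S_n(t)\le6e^{R-L}+o(1),
\]
uniformly in such $t$. Choosing $\eta$, $R$ and $L$ in this order in Lemma~\ref{lem:reduce}, we find that for every $\varepsilon>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\Big(\sup_{t\le t_n(-L)}|\tm_2(t)-m(t)|>\varepsilon\Big)=0 .
\]
Together with \eqref{eq:right}, this shows that $\|\tm_2-m\|$ is tight and converges in distribution to the increasing limit of the right side of \eqref{eq:right}, which is therefore finite. Finally, $w_x(y)\to e^{\kappa y/b}$ as $x\to\infty$. Dominated convergence and integration by parts give $Q_b(\infty)=b/\kappa$, and the lower bound follows.

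\section{Proof of Theorem~\ref{thm:test}}
Put $\eta(x)=\bar h_{\lceil e^x\rceil}$ for $x\ge0$. This function is nonincreasing, and $\int_0^\infty\eta=\sum_{n\ge2}\bar h_n\log\frac{n}{n-1}$ is finite exactly when $\sum\bar h_n/n$ is.

For (i), suppose first that $V(z)=O(e^{-\gamma z})$ holds for no $\gamma>0$. Then $V>0$, and $\limsup_{z\to\infty}V(z+j)/V(z)=1$ for every $j\geq1$, since otherwise iteration would give an exponential bound. Choose $z_j\to\infty$ with $V(z_j+j)/V(z_j)\to1$. For a fixed sample define $t_j$ by $\varphi(t_j)=\varphi(X_{(n)})+hz_j$. Then $G_{t_j}(s)/G_{t_j}(X_{(n)})\to1$ for every $0<s\le X_{(n)}$, so $\tm_2(t_j)\to\bar X$. The error is thus at least $|\bar X-c|$, which tends to $|E(X)-c|>0$.

Suppose now that $V(z)\le Ce^{-\gamma z}$ for $z\ge0$. Let $n(s)=\lceil1/S(s)\rceil$. Since $n(s)\ge e^{s/(2c)}$ for large $s$, we have $\int_0^\infty\bar h_{n(s)}\dd s<\infty$. For any $J>0$, the continuous function
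\[
s\mapsto\varphi(s)-J\int_0^s\bar h_{n(y)}\dd y
\]
therefore tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$. Let $r=r_j$ be the first point at which it reaches the level $j$, and let $n=n(r)$. As $j\to\infty$, we have $r\to\infty$ and $nS(r)\to1$. For every $s\le r$,
\[
\varphi(r)-\varphi(s)\ge J\int_s^r\bar h_{n(y)}\dd y\ge Jh_n(r-s),
\qquad\text{so that}\qquad G_r(s)\le Ce^{-\gamma J(r-s)}.
\]
Let $m_*=\inf m>0$. By \eqref{eq:inv}, $S(s)/S(r)\le(M/m_*)e^{(r-s)/m_*}$. Hence, when $\gamma J>1/m_*$, the variable $I=\int_0^rnS_n(s)G_r(s)\dd s$ satisfies
\[
E(I)\le\frac{C}{\gamma J-1/m_*},
\]
with $C$ independent of $J$ and $j$. By Lemma~\ref{lem:tail}, the event $\{r<X_{(n)}\le r+c/4\}$ has limiting probability $p_0=\exp(-e^{-1/4})-e^{-1}>0$, whatever $J$ is. On this event $\sum_iG_r(X_i)\ge1/2$, and the numerator of $\tm_2(r)$ in \eqref{eq:def} is at most $I+(c/4)\sum_iG_r(X_i)$. Thus $\tm_2(r)\le2I+c/4$. Choose $J$ so large that $\Pr(I>c/8)\le p_0/2$. Along the sample sizes $n(r_j)$ we then have $\tm_2(r)\le c/2$ with probability at least $p_0/2-o(1)$, while $m(r)\to c$. This proves (i).

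For (ii), use $\int_0^\infty\eta=\infty$ to choose $s_1=1$ and $s_{j+1}\ge s_j+1$ with $\int_{s_j}^{s_{j+1}}\eta(js)\dd s\ge j$. Define $\psi(s)=\eta(js)/j$ on $[s_j,s_{j+1})$. This function is positive, nonincreasing and not integrable. Define $\varphi$ by $\varphi(1)=0$ and
\[
\varphi'(s)=\int_s^{s+1}\psi(y)\dd y\quad(s\ge1),\qquad\varphi'(s)=\varphi'(1)/s\quad(0<s<1).
\]
Then $\varphi'$ is continuous, positive and nonincreasing, and $\varphi$ maps $(0,\infty)$ onto $\mathbb{R}$. So $g=\varphi^{-1}$ satisfies C3 and C5. For $s\ge s_j$ we have $\varphi'(s)\le\eta(js)/j$. If $j>2/c$, then $jq_n/2\ge\log n$ for large $n$, and hence $\varphi'(q_n/2)\le h_n/j$. It follows that $\sigma_n(q_n/2)\to\infty$, and Theorem~\ref{thm:criterion} applies with $\varepsilon=1/2$.

\section{Proof of Theorem~\ref{thm:minimax}}
Put $\ell=\log n$, $\delta=1/\log\ell$ and $p=\kappa/h$, so that $p\to\infty$ and $p\le\ell/(1+\delta)$. All estimates below hold for large $n$, uniformly over $\mathcal{F}$. By \eqref{eq:class}, $|m(t)-m(s)|\le As^{-\beta}$ for $t\ge s$, so $c\in[c_1,c_2]$ exists. Let $\lambda=(1+m')/m$ be the hazard rate and $\gamma=\min(\beta,1/2)$. From \eqref{eq:class} and \eqref{eq:inv},
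\begin{equation}\label{eq:facts}
\begin{gathered}
|\lambda(s)-1/c|\le Cs^{-\beta}\quad(s\ge1),\qquad s\lambda(s)\le C(1+s),\\
|sm'(s)|\le C(1+s)^{-\beta},\qquad|\log S(s)+s/c|\le C(1+s^{1-\gamma}).
\end{gathered}
\end{equation}

\paragraph{The stochastic error.}
Take $v=(1-\delta/2)c\ell$, $u=(1-\delta/4)c\ell$ and $\sigma=c/(1-\delta/4)$. Then $\sigma\le c(1+\delta)(1-\delta/2)\le v/p=\sigma_n(v)$. By \eqref{eq:facts}, the logarithmic derivative of $f(s)=S(s)e^{s/\sigma}$ is at most $-\delta/(8c)$ on $[v,\infty)$. Hence $f(s+u-v)\le e^{-\delta^2\ell/32}f(s)$ there, and summing a geometric series gives
\begin{equation}\label{eq:geometric}
\int_u^\infty f\le2e^{-\delta^2\ell/32}\int_v^uf .
\end{equation}
Define
\[
W=\min\Big\{1,\ \Delta_n(u)+\sup_t\pi_t(u,\infty)+\sup_t\bar\pi_t(u,\infty)\Big\}.
\]
We have $nS(u)\ge e^{\delta\ell/5}$ by \eqref{eq:facts}, so Lemma~\ref{lem:delta} gives $E[\Delta_n(u)^2]\le Ce^{-\delta\ell/5}$. On $\{\Delta_n(u)\le1/2\}$ the denominator in Lemma~\ref{lem:weights} is at least $\frac12\int_v^uf$, and the numerator has expectation $\int_u^\infty f$. With \eqref{eq:geometric}, this shows that $E(W)=O(\ell^{-j})$ for every $j$.

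On $\{\Delta_n(u)\le1/2\}$, the measures $\pi_t$ and $\bar\pi_t$, both conditioned on $(0,u]$, have a density ratio within $4\Delta_n(u)$ of $1$. The total variation distance between $\pi_t$ and $\bar\pi_t$ is therefore at most $CW$, and \eqref{eq:reduce} gives
\[
\sup_t\Big|\tm_2(t)-\int m\dd\bar\pi_t\Big|\le C(1+X_{(n)})W.
\]
This also holds when $\Delta_n(u)>1/2$, since then $W\ge1/2$. As $S(t)\le(c_2/c_1)e^{-t/c_2}$, we have $E(X_{(n)}^2)=O(\ell^2)$. The Cauchy--Schwarz inequality and $W^2\le W$ now yield
\begin{equation}\label{eq:stoch}
E\|\tm_2-m\|=\sup_t|d(t)|+O(\ell^{-3}),\qquad\text{where}\quad d(t)=\int m\dd\bar\pi_t-m(t).
\end{equation}
The remainder is $o(p^{-\beta})$.

\paragraph{The bias at moderate ages.}
Fix $\rho\in(0,1)$, put $\rho'=(1+\rho)/2$, and let $t\le\rho cp$. With $\tau(z)=S(te^{hz})/S(t)$ and $\mu(z)=m(te^{hz})-m(t)$,
\[
d(t)=\frac{\int\mu K+\int\mu(\tau-1)K}{\int\tau K},\qquad\int\tau K\ge\frac12 .
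\]
By \eqref{eq:facts}, $\Lambda=\sup_{s\le t}s\lambda(s)$ satisfies $\Lambda\le C(1+t)$ and $h\Lambda\le\kappa\rho+o(1)\le\kappa\rho'$. For $z\le0$ we have $0\le\log\tau(z)\le h\Lambda|z|$. For $z>0$ we have $0\le1-\tau(z)\le\int_t^{te^{hz}}\lambda\le Ch(1+t)ze^{hz}$. Using also the bound on $|sm'(s)|$, we get for all $z$
\[
|\tau(z)-1|\le Ch(1+t)|z|e^{\kappa\rho'|z|},\qquad|\mu(z)|\le Ch(1+t)^{-\beta}|z|e^{\beta h|z|}.
\]
Since $K(z)\le Ce^{-\kappa|z|}$ and $\rho'<1$, it follows that $|\int\mu(\tau-1)K|\le Ch^2(1+t)^{1-\beta}$. Also $\mu(0)=0$ and $|\mu''|\le Bh^2$, so the symmetry of $K$ gives $|\int\mu K|\le Ch^2$. Because $\beta<2$,
\begin{equation}\label{eq:moderate}
\sup_{t\le\rho cp}|d(t)|=O(p^{-2}+p^{-1-\beta})=o(p^{-\beta}).
\end{equation}

\paragraph{The bias at high ages.}
Put $a_1=\rho^2cp$ and $a_2=\rho cp$, and let $t\ge a_2$. On $(0,a_2]$, the density $k_t(s)$ is within a factor $C_K$ of a multiple of $s^{p-1}$, and $S(s)=\exp\{-s/c+o(p)\}$. On the same interval the derivative of $(p-1)\log s-s/c$ is at least some $\zeta>0$ that depends only on $\rho$ and $c_2$. Comparing $(0,a_1]$ with $[a_2-1,a_2]$, we obtain
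\[
\bar\pi_t(0,a_1]\le C_Ka_1\exp\{-\zeta(a_2-1-a_1)+o(p)\}=o(p^{-\beta}).
\]
For $s\ge a_1$ we have $|m(s)-m(t)|\le Aa_1^{-\beta}$. Hence $|d(t)|\le A(\rho^2c_1p)^{-\beta}+o(p^{-\beta})$. Combining this with \eqref{eq:stoch} and \eqref{eq:moderate}, and letting $\rho\uparrow1$, proves the upper bound in \eqref{eq:risk}. The choice $p=\ell/(1+\delta)$ gives the upper bound in \eqref{eq:minimax}.

\paragraph{The lower bounds.}
Fix $\varepsilon\in(0,1)$ and $c_0\in(c_1,c_2)$. Choose a smooth $\psi$ with $\psi(0)=0$ and $\psi(\infty)\ge1-\varepsilon$, whose derivative has compact support in $(1,\infty)$ and satisfies $0\le\psi'(x)\le\beta x^{-\beta-1}$. Put
\[
m_\pm(t)=c_0\pm Aa^{-\beta}\psi(t/a).
\]
For large $a$ these functions satisfy \eqref{eq:class} and $m_\pm'>-1$. So \eqref{eq:inv} defines two distributions in $\mathcal{F}$ with MRL functions $m_\pm$. Both survival functions equal $e^{-t/c_0}$ on $[0,a]$, and both hazard rates tend to $1/c_0$ uniformly as $a\to\infty$.

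For \eqref{eq:risk}, take $m=m_+$ and $a=(1+2\varepsilon)c_0p$. Apply Lemma~\ref{lem:weights} with $v=(1+\varepsilon)c_0p$, $u=a$ and $\sigma=(1+\varepsilon)c_0$. The function $S(s)e^{s/\sigma}$ decays at a fixed exponential rate and $u-v\to\infty$, so $\sup_t\bar\pi_t(a,\infty)\to0$ as in \eqref{eq:geometric}. Thus $\int m\dd\bar\pi_t\le c_0+o(a^{-\beta})$ uniformly in $t$, whereas $m(\infty)\ge c_0+(1-\varepsilon)Aa^{-\beta}$. By \eqref{eq:stoch}, the risk is at least $(1-\varepsilon-o(1))Aa^{-\beta}$.

For \eqref{eq:minimax}, we use Le Cam's two-point argument with $a=(1+\varepsilon)c_0\ell$. The two laws of the sample coincide on $\{X_{(n)}\le a\}$, which has probability at least $1-n^{-\varepsilon}$. For any estimator, the triangle inequality gives
\[
\max_\pm E_\pm\|\widehat m-m_\pm\|\ge\tfrac12(1-n^{-\varepsilon})\|m_+-m_-\|\ge(1-n^{-\varepsilon})(1-\varepsilon)Aa^{-\beta}.
\]
Letting $\varepsilon\downarrow0$ and $c_0\downarrow c_1$ in both bounds completes the proof.

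\end{document}
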